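# Robust Out-of-Distribution Stochastic Optimization with Fenced Ambiguity Sets: The Minimax Value of Exclusive Clusters under a Margin Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust out-of-distribution stochastic optimization (RooDSO) learns an ambiguity set for an unseen target distribution from related distributions. Han recently proposed to supplement the scarce *inclusive* clusters, which resemble the target, with cheap *exclusive* clusters, which do not. This paper determines how many inclusive clusters the exclusive ones can replace, assuming that a multi-kernel ball with bounded centers separates the two populations with a small margin $t$. The answer depends on the shape of the learned set.

With $M$ kernels, a convex set with one moment constraint per exclusive cluster covers the target with probability $1-\varepsilon$ after $O(\log(2M)/(t\varepsilon))$ inclusive clusters. It rejects new exclusive distributions once the observed ones are dense enough in their population. For worst-case dictionaries with $M=1$ or $M\ge t^{-5}$, this order is optimal among convex sets. In the same range, every method that returns a kernel ball needs $\Omega(\log(2M)/(t^2\varepsilon))$ inclusive clusters, even if it learns the kernel and knows the exclusive population.

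For a single normalized Hölder kernel of infinite rank on a compact subset of $\mathbb R^d$, and any number of exclusive clusters above an entropy threshold, we find the inclusive sample complexity of balls and of convex sets within a factor $O(\log^2(1/t))$. For Matérn kernels of Sobolev order $s$ on the cube, the bounds match up to constants and show a phase transition: further exclusive clusters lower the order required by convex sets if and only if $s<d$.

## 1 Introduction

A stochastic program selects a decision with the least expected cost,

$$\min_{\mathbf x\in\mathcal X}\ \mathbb E_{\xi\sim P}\{f(\mathbf x,\xi)\}.\tag{1.1}$$

When $P$ is uncertain, distributionally robust optimization [13] guards against every member of an ambiguity set $\mathcal U$:

$$\min_{\mathbf x\in\mathcal X}\ \sup_{P\in\mathcal U}\ \mathbb E_{\xi\sim P}\{f(\mathbf x,\xi)\}.\tag{1.2}$$

RooDSO [14] treats the case in which $P$ has never been sampled. It regards $P$ and several observed sources as draws from one meta-distribution, and takes $\mathcal U$ to be a ball around the kernel mean embeddings of the sources.

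Han [10] observed that experts may be able to name only a few distributions that resemble the target, but many that do not. His model fits a multi-kernel ball between these inclusive and exclusive clusters, using the small-sphere–large-margin program of [16]. With $N^+$ inclusive clusters and $M$ kernels, his coverage bound has a complexity term of order $\sqrt{\log(2M)/N^+}$ divided by a margin. The number $N^-$ of exclusive clusters does not appear in that term. The question behind the model therefore remains open.

**Problem 1.** *Given $N^-$ exclusive clusters, how many inclusive clusters are needed to learn an ambiguity set that covers the target and rejects a new exclusive distribution? Which sets attain this number?*

### Motivation

*The robust program sees only the convex hull.* For continuous costs, (1.2) is unchanged when $\mathcal U$ is replaced by its closed convex hull. A distribution in that hull is hedged against whether or not it belongs to $\mathcal U$. Problem 1 must therefore be solved for convex sets.

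*Classification theory treats other outputs.* Related asymmetric problems have been studied in online learning [11], Neyman–Pearson classification [12], positive-unlabeled learning [17] and positive-only learning [4]. There the learner returns either an arbitrary classifier or a member of the given class, which here would be a ball. Convex sets lie between these options, and their sample complexity turns out to differ from both.

*A ball can follow only a few gaps.* The compatible region may extend into any of the gaps between known exclusive clusters. Along a suitable arc, a ball can enter only a few gaps without admitting the clusters between them, so it needs inclusive data to choose. A polyhedron can enter all sufficiently wide gaps at once.

### Contributions

All results assume separation with margin $t$ by a ball with bounded centers (Assumption 2), and the lower bounds take $t$ small.

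- **A convex set with a quadratic saving.** A polynomial-time rule needs $O(\log(2M)/t)$ inclusive clusters for constant accuracy, given enough exclusive ones (Theorem 2).
- **Optimality, and a barrier for balls.** For worst-case dictionaries with $M=1$ or $M\ge t^{-5}$, this order is optimal among convex sets, while balls need $\Omega(\log(2M)/t^2)$ (Theorem 3). The barrier applies to every way of fitting the ball and learning its kernel, including those of [10, 14].
- **The law for a given kernel.** For a single kernel of infinite rank, balls are governed by the effective dimension of the differences between embeddings. With abundant exclusive clusters, convex sets are governed by the differences of length at most $\sqrt t$. Both statements hold up to logarithmic factors (Theorem 4).
- **Exact rates for Matérn kernels.** Above an entropy threshold on $N^-$, we determine the trade-off between $N^+$ and $N^-$ up to constants (Theorem 5).

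**Structure.** Section 2 sets up the model and introduces fenced sets. Section 3 explains how to learn them and optimize over them. Section 4 states the guarantees and lower bounds, and Section 5 concludes. Appendix A contains the proofs.

**Notation.** We write $\mathcal P(\Xi)$ for the probability measures on $\Xi$ with the weak topology, $\Delta_M$ for the simplex, and $[n]=\{1,\dots,n\}$. The map $\mathrm{proj}$ is the projection onto the unit ball. The symbols $\lesssim$ and $\asymp$ hide constants that are absolute in Theorem 3 and depend only on the kernel and its domain in Theorems 4 and 5. The same applies to $C$ and $t_0$.

## 2 Proposed methodology

Let $k_m$ have reproducing kernel Hilbert space $\mathcal H_m$ and feature map $\phi_m$. Put $\mu_{m,P}=\mathbb E_P\phi_m$ and $\mathrm{MMD}(P,Q)=\max_m\|\mu_{m,P}-\mu_{m,Q}\|$. The index $m$ is dropped when $M=1$.

**Assumption 1.** *The space $\Xi$ is a compact metric space. The kernels $k_1,\dots,k_M$ are continuous and positive semidefinite, with $k_m(\xi,\xi)=1$.*

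**Assumption 2 (Two meta-distributions with a margin).** *The target and the $N^+$ inclusive clusters are drawn from $\Psi^+$, and the $N^-$ exclusive clusters from $\Psi^-$, all independently. For a given $t\in(0,1/2]$, there is an unknown score*

$$h^\star(P)=\sum_{m=1}^M\beta_m^\star\|\mu_{m,P}-c_m^\star\|^2-R^2,\qquad \beta^\star\in\Delta_M,\quad\|c_m^\star\|\le1,\tag{2.1}$$

*such that $h^\star\le0$ almost surely under $\Psi^+$ and $h^\star\ge t$ almost surely under $\Psi^-$.*

This is the separable case of the model in [10], with bounded centers.

A *rule* is a measurable, possibly randomized map from the clusters to a set $\mathcal U\subseteq\mathcal P(\Xi)$. It knows the kernels and $t$. It observes the clusters exactly, except in Remark 2. Fix $\varepsilon^+,\varepsilon^-\in(0,1/32]$. A rule *succeeds* if, whenever Assumption 2 holds,

$$\mathbb E\,\Psi^+(\mathcal U^c)\le\varepsilon^+\qquad\text{and}\qquad\mathbb E\,\Psi^-(\mathcal U)\le\varepsilon^-.\tag{2.2}$$

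A *kernel ball* is a set $\{P:\|\mathbb E_P\varphi-c\|\le R\}$, where $\varphi$ is any continuous map into a Hilbert space. All of $\varphi$, $c$ and $R$ may be learned, so multi-kernel balls are included.

For a given $N^-$, let

$$\mathsf N_{\rm ball}\ \ge\ \mathsf N_{\rm cvx}\ \ge\ \mathsf N_{\rm all}$$

be the least $N^+$ for which there is a successful rule returning kernel balls, closed convex sets, or arbitrary sets, respectively.

### 2.1 Fenced ambiguity sets

Given weights $\beta\in\Delta_M$, centers $c_m\in\mathcal H_m$ and a family $\mathcal Q\subseteq\mathcal P(\Xi)$, put

$$\ell_m(P,Q)=2\langle\mu_{m,P}-\mu_{m,Q},\ \mu_{m,Q}-c_m\rangle.$$

The *fenced set* is

$$\mathcal U(\beta,c,\mathcal Q)=\Big\{P:\ \sum_m\beta_m\ell_m(P,Q)\le-t/4\ \text{ for all }Q\in\mathcal Q\Big\}.\tag{2.3}$$

It is closed, convex and disjoint from $\mathcal Q$. Each $Q$ is cut off by a hyperplane perpendicular to the line joining it to the center. Tangent cuts of this kind are used to build obstacle-free regions in robotics [7].

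For any one kernel, with $z=\mu_P-\mu_Q$, expanding the squares gives

$$\|\mu_P-c^\star\|^2-\|\mu_Q-c^\star\|^2=\ell(P,Q)+\|z\|^2-2\langle z,c^\star-c\rangle.\tag{2.4}$$

### 2.2 Three measures of complexity

Let $M=1$. For a bounded set $X\subset\mathcal H$, define

$$\dim_t(X)=\inf_E\Big\{\dim E+t^{-2}\sup_{z\in X}\mathrm{dist}(z,E)^2\Big\},$$

where $E$ ranges over finite-dimensional subspaces. Let $K=\{\mu_P-\mu_Q:P,Q\in\mathcal P(\Xi)\}$ be the set of *chords*, and let $K_t=\{z\in K:\|z\|\le\sqrt t\}$. Both sets are compact, convex and symmetric. Put

$$F=\dim_t(K),\qquad G=\dim_t(K_t).$$

Then $F\le4/t^2$ and $G\le\min\{F,1/t\}$.

Let $\mathcal S$ consist of the functions $P\mapsto\|\mu_P-c\|^2-b$ with $\|c\|\le2$ and $b\in[-1,9]$. Let $\mathcal S_0\subset\mathcal S$ be a smallest $t/16$-net in the supremum norm. It is finite by compactness, and we put $H=\log|\mathcal S_0|\ge1$.

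### 2.3 Interpretation

**Remark 1 (The source of the saving).** Let $M=1$, and suppose an inclusive $P$ violates the constraint of an exclusive $Q$. By (2.4),

$$2\langle z,c^\star-c\rangle>\|z\|^2+3t/4.$$

The direction of $z$ thus exposes an error of order $\sqrt t$ in the center. When a ball misses $P$, the term $\|z\|^2$ is absent, and the exposed error may be only of order $t$. Curvature similarly replaces $t^{-2}$ by $t^{-1}$ in core-sets for enclosing balls [3]. The inequality also shows that long chords are easy for a fence, which explains the definition of $G$.

## 3 Learning and optimization strategies

### 3.1 Learning the ambiguity set

We update the centers by perceptron steps [19] and the weights by the multiplicative rule of [6].

**Algorithm 1** (Learning a fenced set)

**Input:** inclusive clusters $P_1,\dots,P_{N^+}$ and exclusive clusters $\mathcal Q=\{Q_1,\dots,Q_{N^-}\}$.

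1. Set $W_m=1$ and $c_m=0$. Throughout, $\beta_m=W_m/\sum_{m'}W_{m'}$.
2. Draw $T$ uniformly from $\{0,\dots,N^+\}$.
3. For $i=1,\dots,T$, if $P_i$ violates the constraint of some $Q\in\mathcal Q$, take the first such $Q$ and set, for all $m$,
$$W_m\leftarrow W_m\big(1-\tfrac1{32}\ell_m(P_i,Q)\big),\qquad c_m\leftarrow\mathrm{proj}\big(c_m+\tfrac12(\mu_{m,P_i}-\mu_{m,Q})\big).$$
4. Return $\mathcal U(\beta,c,\mathcal Q)$.

**Lemma 1 (Number of updates).** *Let Assumption 1 hold. If a score of the form (2.1) is at least $t$ on $\mathcal Q$ and at most $0$ at every $P_i$, then Step 3 makes at most $(3+43\log M)/t$ updates.*

The lemma holds for every inclusive sequence, however biased its selection.

When the exclusive clusters are sparse, the fence must also cut off distributions that were never observed. The convex rule behind Theorem 4 does this by fencing off everything that nearly all surviving candidate balls reject. A miss then has two possible causes: the center was wrong, or the vote was wrong. The rule follows both possibilities, so that the two costs add. It is given in Appendix A.3.

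### 3.2 Solving the robustified optimization problem

The output of Algorithm 1 is described by the moment constraints $\mathbb E_Pg_j\le b_j$, where

$$g_j=2\sum_m\beta_m(\mu_{m,Q_j}-c_m),\qquad b_j=\mathbb E_{Q_j}g_j-t/4.$$

For continuous $f(\mathbf x,\cdot)$, the minimax theorem on the compact set $\mathcal P(\Xi)$ gives

$$\sup_{P\in\mathcal U}\mathbb E_Pf(\mathbf x,\xi)=\inf_{\lambda\ge0}\ \max_{\xi\in\Xi}\Big\{f(\mathbf x,\xi)-\sum_{j=1}^{N^-}\lambda_j\big(g_j(\xi)-b_j\big)\Big\}.\tag{3.1}$$

The dual has $N^-$ scalar variables. As in [10, 14], a maximization over $\Xi$ remains. Whenever the target is covered, (3.1) bounds its expected cost for every decision at once.

## 4 Analysis of the proposed model

### 4.1 Dimension-free guarantees for heterogeneous clusters

**Theorem 2 (Two-sided guarantee).** *Under Assumptions 1 and 2, the output of Algorithm 1 satisfies*

$$\mathbb E\,\Psi^+(\mathcal U^c)\le\frac{3+43\log M}{t\,(N^++1)}.$$

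*If $\Psi^-$ is carried by $B$ sets of MMD-diameter at most $t/32$, then also $\mathbb E\,\Psi^-(\mathcal U)\le B/N^-$.*

By compactness, one finite $B$ serves for all $\Psi^-$. It is small when the exclusive distributions fall into few groups.

**Theorem 3 (Lower bounds with a known exclusive population).** *Let $t\le t_0$, and let $M=1$ or $M\ge t^{-5}$. For each statement below, there are $M$ strictly positive definite kernels on a finite space, satisfying Assumption 1, and a fixed $\Psi^-$ with $O(\log(2M)/t^2)$ atoms, for which the statement holds for every $N^-$.*

*(a) Every rule that returns kernel balls and succeeds for this $\Psi^-$ has $N^+\gtrsim\dfrac{\log(2M)}{t^2\,\varepsilon^+}$.*

*(b) Every rule that returns convex sets and succeeds for this $\Psi^-$ has $N^+\gtrsim\dfrac{\log(2M)}{t\,\varepsilon^+}$.*

Part (b) matches Theorem 2. On the instances of part (a), Algorithm 1 succeeds with

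$$N^+=O\big(\log(2M)/(t\varepsilon^+)\big),\qquad N^-=O\big(\log(2M)/(t^2\varepsilon^-)\big).$$

The gap between balls and fences therefore appears with polynomially many exclusive clusters.

### 4.2 The exchange law for a given kernel

We now allow every exclusive population and keep track of $N^-$. Put

$$\Phi(x)=\frac{x}{\log(2+\varepsilon^-N^-/x)}.$$

**Theorem 4 (General kernels).** *Let $M=1$, let Assumption 1 hold, and let $\mathcal H$ be infinite-dimensional. If $t\le t_0$ and $\varepsilon^-N^-\ge4H$, then*

$$F\ \lesssim\ \varepsilon^+\mathsf N_{\rm ball}\ \lesssim\ \min\{H,\ F\log(1/t)\},\tag{4.1}$$

$$\Phi(F)+G\ \lesssim\ \varepsilon^+\mathsf N_{\rm cvx}\ \lesssim\ \Phi(H)+\min\{H,\ 1/t,\ G\log(1/t)\},\tag{4.2}$$

$$\lfloor\Phi(F)/C\rfloor\ \lesssim\ \varepsilon^+\mathsf N_{\rm all}\ \lesssim\ \lfloor3\Phi(H)\rfloor.\tag{4.3}$$

*If moreover $\Xi\subset\mathbb R^d$ and $k$ is Hölder continuous, then $H\lesssim F\log(1/t)$. In that case (4.1) and (4.2) are tight within a factor $O(\log^2(1/t))$.*

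As $N^-\to\infty$, the three complexities become $F/\varepsilon^+$, $G/\varepsilon^+$ and $0$, within a factor $O(\log(1/t))$. In this limit, every inclusive cluster that a convex rule needs is a cost of convexity alone.

The Matérn kernel of Sobolev order $s>d/2$ is the stationary kernel with spectral density proportional to $(1+|\omega|^2)^{-s}$.

**Theorem 5 (Matérn kernels).** *Let $k$ be the normalized Matérn kernel of order $s$ on $[0,1]^d$. Let $t\le t_0$ and $\varepsilon^-N^-\ge Ct^{-d/s}$, and put $L=\log(\varepsilon^-N^-t^{d/s})$. Then*

$$\mathsf N_{\rm ball}\asymp\frac{t^{-d/s}}{\varepsilon^+},\qquad\mathsf N_{\rm cvx}\asymp\frac1{\varepsilon^+}\left(\frac{t^{-d/s}}{L}+t^{-\min\{d/s,\,1\}}\right).$$

*Moreover, $\mathsf N_{\rm all}\asymp t^{-d/s}/(\varepsilon^+L)$ when $L\le t^{-d/s}/C$, and $\mathsf N_{\rm all}=0$ when $L\ge Ct^{-d/s}$.*

Above the threshold, further exclusive clusters never change the order required by a ball. For $s\ge d$, the same is true of all convex sets. For $s<d$, convex sets save a factor of order $\min\{L,t^{1-d/s}\}$.

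For example, the Laplace kernel has $s=(d+1)/2$. In dimension $d\ge2$, exclusive clusters bring its requirement down from $t^{-2d/(d+1)}$ to $t^{-1}$. Against the worst exclusive population, the full saving takes exponentially many of them. Theorem 2 obtains it sooner for concentrated populations.

**Remark 2 (Sampled clusters).** Suppose each cluster is seen through $n$ independent draws. The lower bounds still hold, since a rule that sees the clusters can simulate the draws. If $n\ge Ct^{-2}\log(2M(N^++N^-)/\delta)$, the guarantees of the convex rules also hold after a slight enlargement of the output. One replaces $t$ by $t/2$, counts sets of diameter $t/100$ in Theorem 2, and adds $\delta$ to both errors.

## 5 Concluding remarks

Under a margin condition, exclusive clusters can replace inclusive ones, which supports the premise of [10]. Kernel balls cannot collect this gain in the minimax sense. Fenced sets reduce the worst-case dependence on the margin from $t^{-2}$ to $t^{-1}$, and no convex set improves on that order.

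Several questions remain. For general kernels our bounds have logarithmic gaps, and at finite $N^-$ without Hölder continuity the gaps may be larger. The rules behind Theorem 4 enumerate a net and, unlike Algorithm 1, are not computationally efficient. The guarantees are in expectation and do not cover mislabelled clusters. Finally, we measure conservatism by the rejection of exclusive distributions, as [10] does, and have not studied the optimal value for a particular cost.

## Appendix A Proofs

### A.1 Additional notation

Write $\mathcal U^\sharp$ for the set of distributions within MMD $t/48$ of some member of $\mathcal U$. We prove all exclusive upper bounds for $\mathcal U^\sharp$, as Remark 2 requires.

A procedure that reads inclusive clusters in sequence *misses* one if it lies outside the current set. Suppose that, given the exclusive clusters, the expected number of misses is at most $D$ on every sequence in $\{h^\star\le0\}$. The set held after $i$ steps misses the target with the same probability as it misses an $(i+1)$-th draw from $\Psi^+$. Stopping at a uniform $i\in\{0,\dots,N^+\}$ therefore gives

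$$\mathbb E\,\Psi^+(\mathcal U^c)\le D/(N^++1).\tag{A.1}$$

### A.2 Proofs of Lemma 1 and Theorem 2

Consider an update caused by $(P,Q)$. Put $z_m=\mu_{m,P}-\mu_{m,Q}$ and $\ell_m=\ell_m(P,Q)$, and let $e_m$ be the left side of (2.4) for kernel $m$. Then $\sum_m\beta_m^\star e_m\le-t$ and $|\ell_m|\le4\|z_m\|\le8$.

Let $\delta_m$ be the decrease of $\|c_m^\star-c_m\|^2$ in this update. Since projection is nonexpansive,

$$\delta_m\ge\langle z_m,c_m^\star-c_m\rangle-\tfrac14\|z_m\|^2.$$

Together with (2.4), this gives

$$\ell_m+\tfrac1{32}\ell_m^2\ \le\ \ell_m+\tfrac12\|z_m\|^2\ \le\ e_m+2\delta_m.$$

Suppose there are $D$ updates. Summed over them, the $\delta_m$ total at most $1$. Since $\log(1-y)\ge-y-y^2$ for $|y|\le1/4$, the final weights satisfy $32\log W_m\ge-\sum e_m-2$, where the sum runs over the updates. Averaging with $\beta^\star$ gives

$$32\log\sum_mW_m\ge Dt-2.$$

On the other hand, the constraint is violated at each update, so $\sum_mW_m$ is multiplied by $1-\frac1{32}\sum_m\beta_m\ell_m\le1+t/128$. Hence $Dt-2\le32\log M+Dt/4$. This proves Lemma 1, and (A.1) gives the first bound of Theorem 2.

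For the second bound, make the $B$ sets disjoint, with masses $p_1,\dots,p_B$. Suppose $Q'$ shares a set with an observed $Q_j$. Every $P$ within $t/48$ of $Q'$ is within $5t/96$ of $Q_j$. Thus $\ell_m(P,Q_j)>-t/4$ for all $m$, and $Q'\notin\mathcal U^\sharp$. It follows that

$$\mathbb E\,\Psi^-(\mathcal U^\sharp)\le\sum_ip_i(1-p_i)^{N^-}\le B/N^-.\qquad\square$$

### A.3 Proof of the upper bounds in Theorem 4

We use weighted majority [15] with branching, an idea found in [2].

**Lemma 6.** *Suppose each of a collection of states determines a set. There are $n_0$ initial states, and a state that misses a cluster has at most two successors. Suppose that on every sequence in $\{h^\star\le0\}$, some initial state and some choice of successors last through the sequence with at most $D$ misses. Then a rule returning the set of a reachable state has*

$$\mathbb E\,\Psi^+(\mathcal U^c)\le(2\log n_0+3D)/(N^++1).$$

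*Proof.* Give each initial state weight $1$. At each step, use a random state drawn in proportion to its weight. Then replace every state that misses by its successors, each with a quarter of its weight.

If step $i$ has miss probability $p_i$, the total weight is multiplied by at most $1-p_i/2$. Hence $4^{-D}\le n_0\exp(-\sum_ip_i/2)$. Now apply (A.1). $\square$

**Screening.** Put

$$V_0=\{h\in\mathcal S_0:h(Q_j)>7t/8\text{ for all }j\},\qquad p^\star=\max_{h\in V_0}\Psi^-\{h\le7t/8\}.$$

Assumption 2 forces $R^2\le4$, so $h^\star\in\mathcal S$, and its approximant $\tilde h\in\mathcal S_0$ lies in $V_0$. A union bound gives $\Pr\{p^\star>y\}\le e^{H-N^-y}$. Thus $\mathbb Ep^\star\le2H/N^-$.

Let $I_h=\{h\le3t/4\}$ and $r=\varepsilon^-N^-/(2H)\ge2$. Using a biased vote, in the spirit of [11], define for $V\subseteq V_0$

$$V_Q=\{h\in V:Q\in I_h\},\qquad A(V)=\{Q:|V_Q|>|V|/r\}.$$

Scores in $\mathcal S$ are $6$-Lipschitz in MMD, so $I_h^\sharp\subseteq\{h\le7t/8\}$. By Markov's inequality, $\Psi^-(A(V)^\sharp)\le rp^\star$ simultaneously for all $V\subseteq V_0$. Consequently, *every output contained in some $A(V)$ meets the exclusive requirement*. This includes subsets of $I_h=A(\{h\})$ for $h\in V_0$.

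A *vote step* replaces $V$ by $V_Q$ for some $Q\notin A(V)$, and so divides $|V|$ by at least $r$. Call it *valid* if $h^\star(Q)\le t/2$. Valid steps retain $\tilde h$. Starting from $V_0$, their number is therefore at most $\lfloor H/\log r\rfloor\le\lfloor3\Phi(H)\rfloor$.

**Center steps.** Let $X$ be $K$ or $K_t$. Fix a subspace $E$ of dimension $q$, and put $w=\sup_{y\in X}\mathrm{dist}(y,E)$. We use centers $c=u+v$. Here $u$ belongs to a $t/32$-net of the unit ball of $E$, of size at most $(65/t)^q$. The part $v$ lies in the unit ball of $E^\perp$ and starts at $0$.

A *center step* with $y\in X$ sets

$$v\leftarrow\mathrm{proj}\Big(v+\frac{t}{16w^2}\,y^\perp\Big),$$

where $y^\perp$ is the component of $y$ in $E^\perp$. If $w=0$, the step does nothing. Call it *valid* if $\langle y,c^\star-c\rangle\ge t/8$.

Write $c^\star=u^\star+v^\star$ with $u^\star\in E$ and $v^\star\in E^\perp$, and choose $u$ within $t/32$ of $u^\star$. Since $\|y\|\le2$, a valid step has $\langle y^\perp,v^\star-v\rangle\ge t/16$. It lowers $\|v^\star-v\|^2$ by at least $t^2/(256w^2)$. A run of valid steps therefore has length at most $256w^2/t^2$.

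**Arbitrary sets.** The state is $V$, initially $V_0$, and its set is $A(V)$. A missed $P$ gives the valid vote step $V\to V_P$. Lemma 6 gives the upper bound in (4.3).

**Convex sets.** The state is $(u,v,V)$, initially $(u,0,V_0)$ with any $u$ in the net. Its set is the fenced set (2.3) with $c=u+v$ and $\mathcal Q=A(V)^c$. This set is contained in $A(V)$.

When $P$ is missed, take a $Q\notin A(V)$ whose constraint is violated. Such $Q$ form an open set, so we may take the first in a fixed dense sequence. Put $z=\mu_P-\mu_Q$ and $y=\min\{1,\sqrt t/\|z\|\}\,z\in K_t$. The two successors are the vote step with $Q$ and the center step with $y$.

At least one of them is valid. If $h^\star(Q)\le t/2$, the vote step is. Otherwise (2.4) gives

$$2\langle z,c^\star-c\rangle\ge\|z\|^2+t/4,$$

which implies $\langle y,c^\star-c\rangle\ge t/8$ whether or not $\|z\|\le\sqrt t$. Following valid steps from the right $u$, Lemma 6 yields

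$$\varepsilon^+\mathsf N_{\rm cvx}\le2q\log(65/t)+768\,w^2/t^2+9\,\Phi(H).$$

The choice $E=\{0\}$ gives the term $1/t$ in (4.2). A nearly optimal $E$ gives $G\log(1/t)$. The term $H$ follows from (4.1), which we prove next.

**Balls.** First take the states $h\in V_0$, with sets $I_h$ and no successors. The state $\tilde h$ never misses, so $\varepsilon^+\mathsf N_{\rm ball}\le2H$.

For the other bound, take states $(u,v)$ and $X=K$. Let $Q$ be an observed exclusive cluster nearest to $c=u+v$, and put

$$h(P)=\|\mu_P-c\|^2-\|\mu_Q-c\|^2+t.$$

Then $h\in\mathcal S$, and its approximant $h'$ lies in $V_0$. The set of the state is the ball $\{h\le t/2\}\subseteq I_{h'}$. If $P$ is missed, then $z=\mu_P-\mu_Q$ satisfies

$$2\langle z,c^\star-c\rangle=[h(P)-h(Q)]-[h^\star(P)-h^\star(Q)]>t/2.$$

The center step with $z$ is thus valid, and Lemma 6 gives $\varepsilon^+\mathsf N_{\rm ball}\lesssim F\log(1/t)$. $\square$

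### A.4 Three families of hard instances

We first describe the constructions for one nonconstant kernel.

**A lift that controls the norm.** Fix $\zeta_0,\zeta_1\in\Xi$ with $\gamma:=(1-k(\zeta_0,\zeta_1))/2>0$. Put

$$\kappa=\gamma/32,\qquad\varrho=1-\gamma/2,\qquad D_\theta=(1-\theta)\delta_{\zeta_0}+\theta\delta_{\zeta_1}.$$

For $Q\in\mathcal P(\Xi)$, let $\nu_Q(\theta)$ be the squared norm of the embedding of $\kappa Q+(1-\kappa)D_\theta$. This is a strictly convex quadratic in $\theta$, and it is within $4\kappa=\gamma/8$ of $\|\mu_{D_\theta}\|^2$. Hence

$$\nu_Q(0)\ge\varrho+3\gamma/8,\qquad\nu_Q(1/2)\le\varrho-3\gamma/8.$$

For $e\in[0,\gamma/4]$, the equation $\nu_Q(\theta)=\varrho+e$ therefore has two distinct roots, and the smaller lies in $(0,1/2)$. Let $\Lambda(Q,e)$ be the distribution $\kappa Q+(1-\kappa)D_\theta$ at that root.

The map $Q\mapsto\Lambda(Q,e)$ is $1$-Lipschitz in MMD. To see this, let $Q,Q'$ be at distance $\eta$, with roots $\theta\le\theta'$. By convexity and the bound at $1/2$, the slope of $\nu_{Q'}$ to the left of $\theta'$ is at most $-\gamma/4$. Also $|\nu_Q-\nu_{Q'}|\le2\kappa\eta$. Thus $\theta'-\theta\le\eta/4$, and the lifts are within $\kappa\eta+\eta/2\le\eta$.

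Call $g\in\mathcal H$ *admissible* if $\|g\|\le2\kappa$ and $g(\zeta_0)=g(\zeta_1)=0$. The score (2.1) with $c^\star=g/(2\kappa)$ and $R^2=\varrho+\|c^\star\|^2$ then satisfies

$$h^\star(\Lambda(Q,e))=e-\mathbb E_Qg.\tag{A.2}$$

Points of $\Xi$ are *free at level $\tau$* if every assignment of values in $[-\tau,\tau]$ to them is attained by an admissible $g$.

**Lemma 7.** *Let $t\le\gamma/1024$. In each case below, success requires $N^+\ge J/(32\varepsilon^+)$.*

*(a) The rule returns kernel balls, and $2J$ points are free at level $256t$.*

*(b) The rule returns convex sets, and there are $J$ pairs $Q_i^\pm$ with $\mathrm{MMD}(Q_i^+,Q_i^-)\le\sqrt t$ such that, for every $\sigma\in\{\pm1\}^J$, some admissible $g$ has $\mathbb E_{Q_i^\pm}g=\pm2t\sigma_i$ for all $i$.*

*(c) The rule is arbitrary, and $2bJ$ points are free at level $2t$, where the integers $b,q$ satisfy $q\ge32$, $b\ge16\log q$ and $Jq\ge256\varepsilon^-N^-$.*

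*In (a) and (b), a single $\Psi^-$ with at most $8J$ atoms suffices.*

*Proof.* Each construction has $J$ blocks of *candidates*. In each block, one *true* candidate is chosen uniformly and independently.

Following [9], put $p=8\varepsilon^+$. Let $\Psi^+$ give mass $p/J$ to each true candidate and mass $1-p$ to $\Lambda(\delta_{\zeta_0},0)$, whose score is always $0$. We reveal to the rule the label of each sampled candidate. A given block appears in the inclusive sample with probability at most $N^+p/J$.

We shall show that, on average over the blocks, the true candidate lies in $\mathcal U$ with probability at most $N^+p/J+5/8$. Then $\varepsilon^+\ge p(3/8-N^+p/J)$, which is the assertion.

Let $a_i$ be the fraction of the candidates of block $i$ that lie in $\mathcal U$. In (a) and (b), $\Psi^-$ will be uniform on a fixed list of *guards*. The true candidate of an unseen block is then uniform given the data, so it suffices to prove $J^{-1}\sum_i\mathbb Ea_i\le5/8$.

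(a) A block uses two free points $\xi,\xi'$. For $y\in[0,1]$, put

$$Q_y=(1-y)\delta_\xi+y\delta_{\xi'},\qquad P(y)=\Lambda(Q_y,256ty^2).$$

For $l\in[8]$, let $y_l=(2l-1)/16$. The candidates are $P(y_l)$ and the guards are $P(y_l+1/16)$.

If $P(y_l)$ is true, choose $g(\xi)$ and $g(\xi')$ so that $\mathbb E_{Q_y}g=256t(2yy_l-y_l^2)$. Both values lie in $[-256t,256t]$. By (A.2),

$$h^\star(P(y))=256t(y-y_l)^2.$$

This is $0$ at the true candidate and at least $t$ at every guard.

Along the curve, the root defining the lift has the form $\theta(y)=\alpha(y)-\sqrt{\pi(y)}$. Here $\alpha$ is affine, and $\pi$ is a polynomial of degree at most $2$ that is positive on $[0,1]$. Any kernel ball restricts to an inequality of degree at most $2$ in $(y,\theta)$. On the curve it therefore reads

$$\psi:=\pi_1+\pi_2\sqrt\pi\le0,\qquad\deg\pi_1\le2,\quad\deg\pi_2\le1.$$

Every zero of $\psi$ is a zero of $\pi_1^2-\pi_2^2\pi$. If that polynomial vanishes identically, analyticity gives $\psi\equiv0$ or $\psi\equiv2\pi_1$. So either $\psi\equiv0$, in which case all guards are accepted, or $\psi$ has at most four zeros.

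An accepted candidate followed by a rejected guard yields a zero in $[y_l,y_l+1/16)$. Thus the accepted candidates of a block outnumber its accepted guards by at most four. Hence $J^{-1}\sum_i\mathbb Ea_i\le1/2+\varepsilon^-$.

(b) The candidates are $P_i^\pm=\Lambda(Q_i^\pm,2t)$, and the guard is their midpoint. By (A.2), the candidate with sign $\sigma_i$ has score $0$ and the other has score $4t$. Since the lift is $1$-Lipschitz, the guard has score

$$2t-\tfrac14\mathrm{MMD}(P_i^+,P_i^-)^2\ge t.$$

A convex set containing both candidates contains the guard. Hence again $J^{-1}\sum_i\mathbb Ea_i\le1/2+\varepsilon^-$.

(c) Choose $s_1,\dots,s_q\in\{\pm1\}^b$ with pairwise inner products at most $b/2$. Random vectors have this property with positive probability, because $\binom q2e^{-b/8}<1$.

A block uses $2b$ free points $\xi_{j,\pm}$. Let $Q_l$ be uniform on $\{\xi_{j,s_l(j)}:j\in[b]\}$, and take the candidates $\Lambda(Q_l,2t)$. If candidate $l$ is true, set $g(\xi_{j,\pm})=\pm2t\,s_l(j)$. By (A.2), the true candidate has score $0$ and all others have score at least $t$.

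Let $\Psi^-$ give mass $\omega=32\varepsilon^-/(Jq)$ to each false candidate, and the remaining mass to $\Lambda(\delta_{\zeta_0},t)$. Since $N^-\omega\le1/8$, more than half of a given block appears in the exclusive sample with probability at most $1/4$.

If a block is absent from the inclusive sample, its true candidate is, given the data, uniform among those absent from the exclusive sample. It is therefore accepted with probability at most $N^+p/J+1/4+2\mathbb Ea_i$. Finally, the exclusive requirement gives

$$J^{-1}\sum_i\mathbb Ea_i\le\frac1q+\frac{\varepsilon^-}{\omega Jq}\le\frac1{16}.\qquad\square$$

### A.5 Proof of Theorem 3

Let $\Xi=\{\zeta_0,\zeta_1\}\cup\{\xi_i,\xi_i':i\in[J]\}$. Freeness of the $2J$ points at level $256t$ gives case (a) of Lemma 7. Freeness at level $\sqrt{8t}$ gives case (b), provided $\xi_i$ and $\xi_i'$ have orthonormal features. Indeed, take

$$Q_i^\pm=\tfrac12\big(1\pm\sqrt{t/2}\big)\delta_{\xi_i}+\tfrac12\big(1\mp\sqrt{t/2}\big)\delta_{\xi_i'},\qquad g(\xi_i)=-g(\xi_i')=\sqrt{8t}\,\sigma_i.$$

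It thus suffices to obtain freeness at level $\tau\in\{256t,\sqrt{8t}\}$ with $J\asymp\log(2M)/\tau^2$. For $M=1$, the kernel $\mathbf 1\{\xi=\xi'\}$ does this with $J=\lfloor2\kappa^2/\tau^2\rfloor$.

Now let $M\ge t^{-5}$. For every $n$, there is a $4$-wise independent family of $O(n^2)$ vectors $u\in\{\pm1\}^n$ [1]. Comparing second and fourth moments gives

$$\mathbb E_u|\langle u,a\rangle|\ge\|a\|_2/\sqrt3\ge\|a\|_1/\sqrt{3n}.$$

Put $J=nb$, and let $\mathcal T\subset\{\pm1\}^J$ consist of all $u\otimes s$ with $s\in\{\pm1\}^b$. Its support function at $a=(a_1,\dots,a_b)$ is

$$\max_u\sum_j|\langle u,a_j\rangle|\ge\|a\|_1/\sqrt{3n}.$$

So the convex hull of $\mathcal T$ contains the cube of half-width $1/\sqrt{3n}$.

For $\chi\in\mathcal T$, let $\varphi_\chi$ send $\xi_i,\xi_i',\zeta_0,\zeta_1$ to $\chi_i\mathbf e_1,\chi_i\mathbf e_2,\mathbf e_3,\mathbf e_4\in\mathbb R^4$. Define

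$$k_\chi(\xi,\xi')=\tfrac12\mathbf 1\{\xi=\xi'\}+\tfrac12\langle\varphi_\chi(\xi),\varphi_\chi(\xi')\rangle.$$

On each set $\{\xi_i,\xi_i',\zeta_0,\zeta_1\}$, all these kernels have the identity Gram matrix. Every distribution used in cases (a) and (b) lives on one such set, so its lift does not depend on $\chi$. With $R^2=\varrho+\sum_\chi\beta_\chi^\star\|c_\chi^\star\|^2$, identity (A.2) and both arguments hold for

$$g=2\kappa\sum_\chi\beta_\chi^\star c_\chi^\star,\qquad\kappa=1/64,$$

whenever this $g$ vanishes at $\zeta_0$ and $\zeta_1$.

Take two points $y=\sum\lambda_\chi\chi$ and $y'=\sum\lambda_\chi'\chi$ of the cube, written as convex combinations. Put

$$\beta_\chi^\star=\frac{\lambda_\chi+\lambda_\chi'}2,\qquad c_\chi^\star=\frac{\langle\lambda_\chi\mathbf e_1+\lambda_\chi'\mathbf e_2,\ \varphi_\chi(\cdot)\rangle}{2(\lambda_\chi+\lambda_\chi')},$$

with $c_\chi^\star=0$ when $\beta_\chi^\star=0$. These centers have norm at most $1$ and vanish at $\zeta_0,\zeta_1$. They give $g(\xi_i)=y_i/128$ and $g(\xi_i')=y_i'/128$. The points are therefore free at level $1/(128\sqrt{3n})$.

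Choose $n=\lfloor\tau^{-2}/C\rfloor$ and $b=\lfloor\frac15\log_2M\rfloor$. For large $C$, the level is at least $\tau$ and $|\mathcal T|\le t^{-4}M^{1/5}\le M$. Repeat kernels if necessary to obtain exactly $M$. Then $J\asymp\log(2M)/\tau^2$, as required. $\square$

### A.6 Proof of the remaining parts of Theorem 4

The next lemma uses an argument of Bourgain and Tzafriri [5]. See also [18] for shattering by linear functionals.

**Lemma 8.** *Let $X$ be a compact subset of a Hilbert space. Suppose $\sup_{z\in X}\mathrm{dist}(z,E)\ge w>0$ for every subspace $E$ of dimension less than $2J$.*

*(i) There are $z_1,\dots,z_{2J}\in X$ with biorthogonal vectors $z_i^*$ of norm at most $1/w$.*

*(ii) On some $J$ of the $z_i$, every assignment of values in $[-1,1]$ is attained by a linear functional of norm at most $2\sqrt J/w$.*

*Proof.* Choose the $z_i$ to maximize the volume of the parallelepiped they span. The hypothesis makes this volume positive. By maximality, each $z_i$ is at distance at least $w$ from the span of the others, which gives (i).

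For uniform signs, $\mathbb E\|\sum\sigma_iz_i^*\|^2\le2J/w^2$. So at least $2^{2J-1}$ sign vectors have $\|\sum\sigma_iz_i^*\|\le2\sqrt J/w$. This number exceeds $\sum_{i<J}\binom{2J}i$, so by the Sauer–Shelah lemma these vectors show all patterns on some $J$ coordinates. Convex combinations give (ii). $\square$

Since $\mathcal H$ is infinite-dimensional, $K$ contains a $q$-dimensional ball about $0$ for every $q$. For small $t$ this gives $G\ge\min\{q,1/t\}$. Hence $F\ge G\to\infty$ as $t\to0$, and we may assume that both exceed any given constant.

**Balls.** Let $E_0$ be the span of $\phi(\zeta_0)$ and $\phi(\zeta_1)$, and let $X$ be the projection of $\phi(\Xi)$ onto $E_0^\perp$. Take a subspace $E\subset E_0^\perp$ with $\dim E+2\le F/2$. By the definition of $F$, some chord is at distance at least $t\sqrt{F/2}$ from $E+E_0$. Therefore some point of $X$ is at distance at least $t\sqrt{F/8}$ from $E$.

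Lemma 8(ii), applied in $E_0^\perp$, now shows that

$$J_0=\big\lfloor\kappa^2F/(8\cdot256^2)\big\rfloor\asymp F$$

points are free at level $256t$. Lemma 7(a) gives the lower bound in (4.1).

**Arbitrary sets.** Put $\rho=\varepsilon^-N^-/F$ and

$$q=\lceil C_1(2+\rho)^2\rceil,\qquad b=\lceil16\log q\rceil,\qquad J=\lfloor J_0/(2b)\rfloor.$$

If $J\ge1$, then $Jq\ge J_0q/(4b)\gtrsim F\sqrt q$, with a constant independent of $C_1$. For large $C_1$ we get $q\ge32$ and $Jq\ge256\varepsilon^-N^-$. Also $J\ge\lfloor\Phi(F)/C\rfloor$. Lemma 7(c) gives the lower bound in (4.3), which is trivial if $J=0$.

**Convex sets.** We need functions that take prescribed values on short chords and vanish at their midpoints. Let $n$ be the largest multiple of $16$ with $n\le\kappa^2G/256$. Apply Lemma 8(i) to $K_t$ with $w=t\sqrt{G/2}$. This gives chords $z_i=\mu_{Q_i}-\mu_{Q_i'}$ for $i\in[n]$.

For each $j\le n/2$, form the two pairs

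$$\Big(\tfrac{Q_{2j-1}+Q_{2j}}2,\ \tfrac{Q_{2j-1}'+Q_{2j}'}2\Big),\qquad\Big(\tfrac{Q_{2j-1}+Q_{2j}'}2,\ \tfrac{Q_{2j-1}'+Q_{2j}}2\Big).$$

They share a midpoint. Their chords $\frac12(z_{2j-1}\pm z_{2j})$ have length at most $\sqrt t$, with biorthogonal vectors $z_{2j-1}^*\pm z_{2j}^*$. We now have $n$ pairs and only $n/2$ midpoints.

Let $S:\mathbb R^n\to\mathcal H$ have these biorthogonal vectors as columns. Its squared Hilbert–Schmidt norm is at most $2n/w^2$, so at most $n/8$ singular values exceed $4/w$. Let $Y$ consist of the $y\in\mathbb R^n$ that satisfy both of the following:

- $y$ is orthogonal to the corresponding singular vectors;
- $Sy$ is orthogonal to $E_0$ and to the embeddings of all the midpoints.

Then $\dim Y\ge n-n/8-n/2-2\ge n/4$.

Let $\Pi$ be the orthogonal projection onto $Y$. For a subspace $E\subset Y$ with $\dim E<n/8$,

$$\sum_{i=1}^n\mathrm{dist}(\Pi\mathbf e_i,E)^2=\dim Y-\dim E\ge n/8.$$

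So Lemma 8(ii) applies in $Y$ to $\{\Pi\mathbf e_i\}$, with width $8^{-1/2}$ and $J=n/16$. It gives $J$ coordinates on which every sign pattern $\sigma$ is attained by some $y\in Y$ with $\|y\|\le\sqrt{2n}$.

The function $g=4tSy$ has norm at most $32\sqrt{n/G}\le2\kappa$, so it is admissible. It has mean zero at each midpoint and inner product $4t\sigma_i$ with the $i$-th selected chord. Lemma 7(b) gives $\varepsilon^+\mathsf N_{\rm cvx}\gtrsim G$. Combining this with (4.3) and $G\ge1$ proves the lower bound in (4.2).

**Entropy of Hölder kernels.** Each score equals $\|\mu_P\|^2-2\mathbb E_Pc$ plus a bounded constant. Let $\mathcal E(\eta)$ be the logarithm of the $\eta$-covering number of the unit ball of $\mathcal H$ in the supremum norm. Then

$$H\le\mathcal E(t/C)+\log(C/t).\tag{A.3}$$

Put $\eta=t/C$. Take a nearly optimal subspace for $F$ and add $\phi(\zeta_0)$ to it. The resulting $E$ has $\dim E\lesssim F$, and $\mathrm{dist}(\phi(\xi),E)\lesssim t\sqrt F$ for all $\xi$. Covering its unit ball at scale $\eta/4$ costs entropy $O(F\log(1/t))$.

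By Hölder continuity, there is a finite set $\Xi_0$ with $\log|\Xi_0|\lesssim\log(1/t)$ whose features are $\eta/8$-dense in $\phi(\Xi)$. It remains to cover the unit ball of $E^\perp$ at scale $\eta/4$ in the seminorm $|v|=\max_{\xi\in\Xi_0}|v(\xi)|$, which depends on finitely many coordinates.

The dual Sudakov inequality [20] bounds the entropy of a Euclidean unit ball at scale $\delta$ by $C(\mathbb E|\Gamma|/\delta)^2$, where $\Gamma$ is a standard Gaussian vector. Here $\mathbb E|\Gamma|\lesssim t\sqrt{F\log(1/t)}$. Thus $H\lesssim F\log(1/t)$.

The tightness claim follows because $\Phi$ is increasing and $\Phi(\lambda x)\le\lambda(1+\log_2\lambda)\Phi(x)$ for $\lambda\ge1$. $\square$

### A.7 Proof of Theorem 5

The space $\mathcal H$ consists of the restrictions of $W^{s,2}(\mathbb R^d)$ to the cube, with an equivalent norm. For $s>d/2$, its unit ball has $\mathcal E(\eta)\lesssim\eta^{-d/s}$ [8, Section 3.3]. By (A.3), $H\lesssim t^{-d/s}$.

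To bound $F$ and $G$ from below, apply the Laplacian $\lceil s\rceil$ times to a nonzero smooth bump supported in $(0,1)^d$. Call the result $\psi$, and normalize it so that $\|\psi\|_1=2$. Then $\int\psi=0$ and $\int|\hat\psi(\omega)|^2|\omega|^{-2s}\,d\omega<\infty$.

Divide the cube into $n=\eta^{-d}$ cells of side $\eta=1/\lceil t^{-1/s}\rceil$. Let $\psi_i$ be the copy of $\psi$ dilated and translated to cell $i$. The signed measure $\eta^{-d}\psi_i\,d\xi$ is a difference of two probability measures, so its embedding $z_i$ lies in $K$. With $\lambda=\eta^{s-d/2}$,

$$\|z_i\|^2\lesssim\int|\hat\psi(\eta\omega)|^2|\omega|^{-2s}\,d\omega\lesssim\lambda^2.$$

For $a\in\mathbb R^n$, the function $g=\sum_ia_i\psi_i$ has $W^{r,2}$-norm $O(\eta^{d/2-r}\|a\|_2)$ for each integer $r\ge0$, because the supports are disjoint. Hölder's inequality on the Fourier side extends this to $r=s$. So $\|g\|_{\mathcal H}\lesssim\|a\|_2/\lambda$. Since $\langle g,\sum_ia_iz_i\rangle=\|\psi\|_2^2\|a\|_2^2$, we obtain

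$$\Big\|\sum_ia_iz_i\Big\|\gtrsim\lambda\|a\|_2.$$

All $n$ singular values of $(z_1,\dots,z_n)$ are therefore $\gtrsim\lambda$. If $\dim E\le n/2$, the Eckart–Young theorem gives $\sum_i\mathrm{dist}(z_i,E)^2\gtrsim n\lambda^2$. Some $z_i$ is then at distance $\gtrsim\lambda$ from $E$.

Since $\lambda^2/t^2\asymp n\asymp t^{-d/s}$, it follows that $F\gtrsim t^{-d/s}$. Multiplying all the $z_i$ by $\min\{1,\sqrt t/(C\lambda)\}$ places them in $K_t$, and the same argument gives $G\gtrsim\min\{t^{-d/s},1/t\}$. Substituting these estimates into (4.1)–(4.3) proves the theorem. $\square$

### A.8 Proof of Remark 2

Put $\rho=t/400$. For each kernel, an empirical embedding is farther than $\rho$ from its mean with probability at most $2e^{-n\rho^2/8}$ [21].

Define the *proxy* of a cluster to be its empirical measure if that lies within MMD $\rho$ of the cluster, and the cluster itself otherwise. With probability at least $1-\delta$, all observed empirical measures equal their proxies. The proxies are independent and identically distributed within each family. Since $h^\star$ is $4$-Lipschitz, they satisfy Assumption 2 with score $h^\star-t/100$ and margin $t/2$.

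Run the rule with margin $t/2$, and return the closed $\rho$-neighborhood of its output $\mathcal U$. This neighborhood is convex. It contains the target whenever $\mathcal U$ contains the target's proxy. It contains a new exclusive distribution only if the proxy of that distribution is within $2\rho\le(t/2)/48$ of $\mathcal U$, and so lies in $\mathcal U^\sharp$.

Finally, a set of diameter $t/100$ has its proxies in a set of diameter at most $t/64$. The bounds of A.2 and A.3 therefore apply, with $\delta$ added to each. $\square$
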